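\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Lyap}{\mathcal L}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\smax}{s_{\max}}

\title{Decentralized Equilibria of Linear-Quadratic Interference Games:
Global Convergence of Sequential Policy Iteration and Margin Collapse on Transient Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

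\begin{document}
\maketitle

\begin{abstract}
This paper studies linear-quadratic stochastic differential games in which each player controls its own plant, pays only for that plant, and affects the others only by raising the intensity of their noise.
We consider Nash equilibria in decentralized linear feedback and assume that the noise can excite all states of each plant.
We show that the logarithms of the costs have an exact potential, for every directed network and every coupling strength.
Hence an equilibrium exists exactly when the network is mean-square stabilizable, and sequential policy iteration converges from every stabilizing decentralized profile.
We then consider large symmetric regular networks of identical plants, with finitely many cost types and a nondegenerate trade-off between cost and emitted noise.
If the random walk on the network is recurrent, as on lattices of dimension one or two, all these equilibria keep a stability margin bounded away from zero at each noise level below the stabilizability limit.
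If it is transient, their margins tend to zero on a whole interval of noise levels, although cooperating players could keep a fixed margin.
On expanders and on periodic lattices of dimension at least three, the margin on such an interval is of order $1/N$ for $N$ players, every player's cost is of order $N$, and every equilibrium repels both iterated best response and coupled-improvement policy iteration.
\end{abstract}

\noindent\textbf{Keywords:} Stochastic differential game, Policy iteration, Multiplicative noise, Potential game, Stability margin, Random walk

\section{Introduction}

Feedback loops that share a medium disturb one another.
In control over wireless channels, for example, the noise in one loop grows with the signal power of the others.
If each loop is tuned by its owner, the result is a linear-quadratic (LQ) stochastic differential game with state- and control-dependent noise.
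One then wants to know whether a stabilizing feedback Nash equilibrium \cite{BO} exists, whether the players can find it, and how much stability it leaves.

The classical answers to the first two questions assume a sufficiently stable plant or weakly interacting players \cite{PMC,BL,SMY}.
A potential \cite{MS} can replace such smallness conditions.
In LQ games, however, exact potentials impose restrictive symmetry conditions \cite{HSPK,GZ}, and approximate potentials in general give approximate equilibria \cite{PZ,HS,VKS}.

For games with control-dependent noise, Handwerker et al.\ introduced a sequential policy iteration (PI) that preserves mean-square stability, and they gave conditions for its local convergence \cite{seqPI}.
In \cite{CIPI}, the starting point of this paper, they compared PI with coupled improvement (CI-PI) to iterated best response (IBR) and found a regime change under growing noise.
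At equilibria that have a small stability margin and satisfy certain uniform bounds, the local rate of CI-PI is at most proportional to the margin.
Their experiments show a change already at moderate noise.
This analysis takes the equilibrium and its margin as given.
It leaves open whether a PI converges globally under strong noise, and when selfish play produces a small margin in the first place.

In this paper, we answer both questions for interference games, in which noise is the only interaction.
Each player has a private plant and a private cost, and the signals of the other players scale the noise that enters this plant.
Unlike \cite{CIPI}, we allow many Brownian motions but no shared drift, and we consider equilibria in decentralized linear feedback.
Our main result is that the margin of these equilibria is decided by the recurrence or transience of the random walk on the network.
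Under an excitation condition (Assumption~\ref{ass:exc}), our contributions are:
\begin{enumerate}
\item A potential for the logarithms of the costs, for heterogeneous plants of any order on any directed network. It shows that stabilizability is necessary and sufficient for an equilibrium, and that sequential PI converges from every stabilizing decentralized profile, at any coupling strength (Theorem~\ref{thm:global}).
\item A dichotomy for symmetric regular networks of identical plants under Assumption~\ref{ass:net} (Theorem~\ref{thm:polya}). On recurrent networks, margins stay bounded below and costs stay bounded above as the network grows. On transient networks, there is an interval of stabilizable noise levels on which the margin vanishes and the cost of every player diverges, in every equilibrium.
\item The exact orders $1/N$ and $N$ of this collapse on expanders and on tori of dimension $d\ge3$, where the local rates of IBR and CI-PI grow at least linearly in $N$ (Corollary~\ref{cor:rates}). For equal costs and a monotonicity condition, we also find the exact critical noise level on these tori (Corollary~\ref{cor:threshold}).
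\end{enumerate}

Several tools come from elsewhere.
The stability test in Lemma~\ref{lem:stab}(a) is a mean-square small-gain theorem \cite{LS,Elia}, and convergence to a single point follows the \L ojasiewicz argument of \cite{AMA}.
The closest relative of our potential that we know of is the spanning-tree potential of centrality games \cite{CCCF}.
Lemma~\ref{lem:compare} combines the ground-state transform with Rayleigh's monotonicity principle \cite{DS}, and the equation for the critical noise level has the form of the saddle-point equation of the spherical model \cite{BK}.
Effects of the lattice dimension are known for networks without strategic players \cite{BJMP,ABMS}.
In \cite{BJMP}, low dimensions are the fragile ones, whereas here they are the safe ones.

\medskip\noindent\textbf{Notation:}
We write $\succeq$ for the semidefinite order, $\langle X,Y\rangle:=\tr(X^\top Y)$, $\|\cdot\|$ for the associated norm, $\rho$ for the spectral radius, and $\one$ for the vector of ones.
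For a symmetric weight $M$ on a pair $(x,u)$, the blocks are $M^{xx},M^{ux},M^{uu}$, and $M[K]:=[I\ \ {-K^\top}]\,M\,[I\ \ {-K^\top}]^\top$ is the weight on $x$ under $u=-Kx$.
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend neither on $N$, nor on the player, nor on the equilibrium.

\section{Problem Formulation}\label{sec:problem}

Player $i\in\I:=\{1,\dots,N\}$ has the state $x_i\in\mathbb R^{n_i}$, the control $u_i\in\mathbb R^{m_i}$ and the signal vector $\xi_i:=(x_i,u_i)$.
Its plant and its cost are
\begin{align}
dx_i&=(A_ix_i+B_iu_i)\,dt+(C_ix_i+D_iu_i)\,dW_i+\sum_{j\in\I}F_i\,dW_{ij}\,M_{ij}^{1/2}\xi_j,\label{eq:sde}\\
J_i&=\mathbb E\int_0^\infty\xi_i^\top S_i\xi_i\,dt,\qquad S_i\succ0.\label{eq:cost}
\end{align}
Here $M_{ij}\succeq0$, and the scalars $W_i$ and all entries of the matrices $W_{ij}$ are independent standard Brownian motions.
With $\Sigma_i:=F_iF_i^\top$, the last term of \eqref{eq:sde} has the covariance rate $\bigl(\sum_j\xi_j^\top M_{ij}\xi_j\bigr)\Sigma_i$.
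The interference at plant $i$ thus has a fixed shape, and the signals of all players set its power.
The matrices $M_{ij}$ may be arbitrarily large, and $M_{ij}$ need not be related to $M_{ji}$.

\begin{assumption}[Excitation]\label{ass:exc}
The pair $(A_i-B_iK_i,F_i)$ is controllable for every $i\in\I$ and every $K_i\in\mathbb R^{m_i\times n_i}$.
\end{assumption}

This assumption is in force throughout.
It holds if $\Sigma_i\succ0$.
It also holds if the interference enters at the input, $F_i=B_i$, and $(A_i,B_i)$ is controllable.

A decentralized profile $K=(K_i)_{i\in\I}$ prescribes $u_i=-K_ix_i$.
It is mean-square stable (MSS) if $\mathbb E\|x(t)\|^2\to0$ for all initial states, and $\K$ denotes the open set of these profiles.
As in \cite{CIPI}, the margin $\kappa(K)$ is the exponential decay rate of the slowest mode of $\mathbb E[xx^\top]$.

\begin{definition}[Decentralized equilibrium]\label{def:ne}
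A profile $K\in\K$ is an equilibrium if, for every $i$ and every initial state, no adapted, locally square-integrable control $u_i$ gives a lower cost $J_i$ than $u_i=-K_ix_i$ while the other players keep $u_j=-K_jx_j$.
\end{definition}

A deviating player may thus use the history of the whole network.
In particular, every equilibrium is a feedback Nash equilibrium under full state information.
We make no claim about further equilibria in which players feed back the states of other plants.

\begin{problem}\label{prob}
Decide when an equilibrium exists, find a policy iteration that reaches one from every $K^0\in\K$, and determine the margins of the equilibria of large networks.
\end{problem}

\section{Policy Evaluation and Improvement}\label{sec:pi}

This section reduces policy evaluation to the single plants and one nonnegative $N\times N$ matrix.
Section~\ref{sec:plant} treats one plant, Section~\ref{sec:values} the network, and Section~\ref{sec:schemes} states the iterations.
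We use the standard facts that generalized Lyapunov operators generate semigroups that preserve $\succeq$, and that a closed loop is MSS if and only if its operator, or the adjoint, maps some $Z\succ0$ to a negative definite matrix \cite[Thm.~1.5.3]{Damm}.

\subsection{The Single Plant}\label{sec:plant}

For a gain $K_i$, let
\[
\Lyap_{K_i}(Z):=(A_i-B_iK_i)^\top Z+Z(A_i-B_iK_i)+(C_i-D_iK_i)^\top Z(C_i-D_iK_i),
\]
and let $\K_i$ be the set of gains for which this operator is stable.
For $K_i\in\K_i$, define $Y_i=Y_i(K_i)$ by $\Lyap_{K_i}^*(Y_i)+\Sigma_i=0$, and set
\begin{equation}\label{eq:cE}
c_i:=\langle Y_i,S_i[K_i]\rangle,\qquad E_{li}:=\langle Y_i,M_{li}[K_i]\rangle\ge0,\quad l\in\I.
\end{equation}
One unit of noise at plant $i$ costs its owner $c_i$ and passes $E_{li}$ units on to plant $l$.
The gain $K_i$ affects only column $i$ of $E=E(K)$.

We also use joint second moments $\Pi\succeq0$ of $(x_i,u_i)$, with
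\[
\mathcal F_i(\Pi):=[A_i\ B_i]\Pi[I\ 0]^\top+[I\ 0]\Pi[A_i\ B_i]^\top+[C_i\ D_i]\Pi[C_i\ D_i]^\top .
\]
Every $\Pi\succeq0$ has $\Pi^{ux}=-K_i\Pi^{xx}$ for some $K_i$, and then $\Pi^{uu}\succeq K_i\Pi^{xx}K_i^\top$.
For this gain,
\begin{equation}\label{eq:relax}
\mathcal F_i(\Pi)\succeq\Lyap_{K_i}^*(\Pi^{xx}),\qquad\langle M,\Pi\rangle\ge\langle M[K_i],\Pi^{xx}\rangle\quad\text{for all }M\succeq0.
\end{equation}

\begin{lemma}[Coercivity]\label{lem:coercive}
Let $\K_i\ne\varnothing$. Then $Y_i\succ0$ on $\K_i$, and the sublevel sets of $c_i$ in $\K_i$ are compact. In particular, $c_i$ attains a minimum $c_i^{\min}>0$.
\end{lemma}

\begin{proof}
We drop the index $i$.
For any $K$, the matrix $\Xi:=\int_0^1\exp(t\Lyap_K^*)(\Sigma)\,dt$ dominates the controllability Gramian of $(A-BK,F)$ on $[0,1]$, so $\Xi\succ0$.
For stabilizing $K$, this gives $Y\succeq\Xi\succ0$.

Let $c(K^\nu)$ be bounded and $\Pi^\nu:=[I\ \ {-K^{\nu\top}}]^\top Y(K^\nu)[I\ \ {-K^{\nu\top}}]$.
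Since $\langle S,\Pi^\nu\rangle=c(K^\nu)$, a subsequence converges to some $\Pi\succeq0$, and $\mathcal F(\Pi)+\Sigma=0$.
With $Z:=\Pi^{xx}$ and $K$ from \eqref{eq:relax}, we get $\Lyap_K^*(Z)\preceq-\Sigma$.
Integration along the semigroup yields $0\preceq\exp(\Lyap_K^*)(Z)\preceq Z-\Xi$.
Hence $Z\succ0$ and $\exp(\Lyap_K^*)(Z)\preceq(1-\epsilon)Z$ for some $\epsilon>0$, so $K$ is stabilizing.
Finally, $Z\succ0$ implies $K^\nu\to K$ along the subsequence.
\end{proof}

\subsection{Stability and Values of the Network}\label{sec:values}

Under a decentralized profile, the second moments $X_i:=\mathbb E[x_ix_i^\top]$ satisfy
\begin{equation}\label{eq:moments}
\dot X_i=\Lyap_{K_i}^*(X_i)+\Sigma_i\sum_j\langle M_{ij}[K_j],X_j\rangle .
\end{equation}
The Lyapunov operator of the network and its adjoint preserve block-diagonal matrices, and the right-hand side of \eqref{eq:moments} is the adjoint on these matrices.

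\begin{lemma}[Stability]\label{lem:stab}
\emph{(a)} $K\in\K$ if and only if $K_i\in\K_i$ for all $i$ and $\rho(E(K))<1$.
\emph{(b)} If some linear feedback of the full state makes \eqref{eq:sde} MSS, then $\K\neq\varnothing$.
\end{lemma}

\begin{proof}
(Statement (a))
Let $K\in\K$.
By \eqref{eq:moments}, $X_i(t)\succeq\exp(t\Lyap_{K_i}^*)(X_i(0))$, so $K_i\in\K_i$.
Integrating \eqref{eq:moments} from $X_i(0)=\Sigma_i$ gives $\int_0^\infty X_i\,dt=v_iY_i$ with $v=\one+Ev\ge\one$.
Hence $\rho(E)<1$.
Conversely, let $v:=(I-E)^{-1}\one$ and $Z_i:=v_iY_i-\epsilon(\Lyap_{K_i}^*)^{-1}(I)\succ0$.
At $X_i=Z_i$, the right-hand side of \eqref{eq:moments} is $-\epsilon I-(1-O(\epsilon))\Sigma_i$, which is negative definite for small $\epsilon>0$.

(Statement (b))
Run the stabilizing feedback from an initial state with second moment $I$, and let $\Pi_i:=\mathbb E\int_0^\infty\xi_i\xi_i^\top dt$.
Then $\Pi_i^{xx}\succ0$ and $\mathcal F_i(\Pi_i)+\Sigma_i\sum_j\langle M_{ij},\Pi_j\rangle=-I$.
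For the gains from \eqref{eq:relax}, the right-hand side of \eqref{eq:moments} at $X_i=\Pi_i^{xx}$ is therefore at most $-I$.
\end{proof}

Let $K\in\K$ and $\Gamma:=(I-E)^{-1}=\sum_{k\ge0}E^k$.
The value of player $i$ is $V_i(x)=\sum_jx_j^\top P_{ij}x_j$, where
\begin{equation}\label{eq:eval}
\Lyap_{K_j}(P_{ij})+\delta_{ij}S_i[K_i]+\sum_l\langle\Sigma_l,P_{il}\rangle M_{lj}[K_j]=0,\qquad j\in\I.
\end{equation}
Pairing \eqref{eq:eval} with $Y_j$ gives $\langle\Sigma_j,P_{ij}\rangle=\delta_{ij}c_i+\sum_l\langle\Sigma_l,P_{il}\rangle E_{lj}$, that is, $\langle\Sigma_j,P_{ij}\rangle=c_i\Gamma_{ij}$.
With $P_i:=P_{ii}$, we obtain
\begin{equation}\label{eq:T}
\Lyap_{K_i}(P_i)+T_i[K_i]=0,\qquad T_i:=S_i+c_i\sum_l\Gamma_{il}M_{li}\succ0,
\end{equation}
so that $P_i\succ0$.
As a scalar measure of cost, we use the expectation of $J_i$ when every plant $j$ starts with second moment $\Sigma_j$,
\begin{equation}\label{eq:Jbar}
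\bar J_i(K):=c_i\sum_j\Gamma_{ij}.
\end{equation}

\subsection{Improvement Schemes}\label{sec:schemes}

The improvement matrix and the improvement residual of player $i$ at $K\in\K$ are
\[
H_i:=T_i^{uu}+D_i^\top P_iD_i\succ0,\qquad\G_i:=H_iK_i-T_i^{ux}-B_i^\top P_i-D_i^\top P_iC_i.
\]
Suppose that player $i$ alone deviates to $u_i=-K_ix_i+\eta$.
By It\^o's formula and \eqref{eq:eval},
\begin{equation}\label{eq:ito}
\text{drift of }V_i(x)\;+\;\xi_i^\top S_i\xi_i=\eta^\top H_i\eta-2\eta^\top\G_ix_i.
\end{equation}
Policy improvement minimizes the right-hand side over $\eta$.
The result is again decentralized,
\begin{equation}\label{eq:step}
K_i\ \longleftarrow\ K_i-H_i^{-1}\G_i.
\end{equation}
One sweep of sequential PI \cite{seqPI} applies \eqref{eq:step} once for each player and evaluates the profile anew after each update.
No Brownian motion in \eqref{eq:sde} multiplies the controls of two players, so the joint improvement matrix of \cite{CIPI} is block diagonal.
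The CI-PI map $\mathcal T_{\mathrm{CI}}$ therefore applies \eqref{eq:step} for all players at once.
The IBR map $\mathcal T_{\mathrm{IBR}}$ replaces all gains at once by exact best responses.

\section{Global Convergence at Any Coupling Strength}\label{sec:global}

This section solves the first two parts of Problem~\ref{prob}.
Section~\ref{sec:potential} introduces the potential, and Section~\ref{sec:conv} derives existence and convergence from it.

\subsection{A Potential for the Logarithmic Costs}\label{sec:potential}

Define the real analytic function
\begin{equation}\label{eq:Phi}
\Phi(K):=\sum_{i\in\I}\log c_i(K_i)-\log\det\bigl(I-E(K)\bigr),\qquad K\in\K.
\end{equation}
The next result extends the single-player cost-difference identity \cite{Kleinman} to $\Phi$.

\begin{proposition}[Unilateral changes]\label{prop:potential}
Let $K\in\K$, and let $K'$ arise from $K$ by replacing $K_i$ with $K_i'=K_i+\Delta\in\K_i$. Mark quantities at $K'$ by a prime, and set
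\[
\delta:=\bigl\langle Y_i',\ \Delta^\top\G_i+\G_i^\top\Delta+\Delta^\top H_i\Delta\bigr\rangle .
\]
Then $K'\in\K$ if and only if $\delta<c_i'$, and in this case
\begin{equation}\label{eq:potential}
\log\bar J_i(K')-\log\bar J_i(K)=\Phi(K')-\Phi(K)=-\log\bigl(1-\delta/c_i'\bigr).
\end{equation}
\end{proposition}

\begin{proof}
(Determinant)
Expanding \eqref{eq:T} around $K_i$ gives, for every $\Delta$,
\begin{equation}\label{eq:adv}
\Lyap_{K_i'}(P_i)+T_i[K_i']=\Delta^\top\G_i+\G_i^\top\Delta+\Delta^\top H_i\Delta .
\end{equation}
Pairing with $Y_i'$ and using $\langle\Sigma_i,P_i\rangle=c_i\Gamma_{ii}$ yields $-c_i\Gamma_{ii}+c_i'+c_i\sum_l\Gamma_{il}E'_{li}=\delta$.
The matrices $E$ and $E'$ differ only in column $i$.
Expansion along this column therefore gives
\begin{equation}\label{eq:det}
\frac{\det(I-E')}{\det(I-E)}=\Gamma_{ii}-\sum_l\Gamma_{il}E'_{li}=\frac{c_i'-\delta}{c_i}.
\end{equation}

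(Stability)
If $K'\in\K$, both determinants are positive, so $\delta<c_i'$.
Conversely, let $\delta<c_i'$.
Along the segment from $E$ to $E'$, the function $\det(I-\cdot)$ is affine and hence positive.
The spectral radius of a nonnegative matrix is an eigenvalue, so it cannot reach $1$ on this segment.
Lemma~\ref{lem:stab}(a) gives $K'\in\K$.

(Potential)
The second equality in \eqref{eq:potential} follows from \eqref{eq:det}.
For the first, write $\bar J_i=c_i\sum_j\adj(I-E)_{ij}/\det(I-E)$.
Row $i$ of the adjugate does not involve column $i$ of $E$, so it does not depend on $K_i$.
\end{proof}

Thus $\Phi$ is an exact potential, in the sense of \cite{MS}, for the costs $\log\bar J_i$.
Expanding \eqref{eq:potential} at $\Delta=0$ gives
\begin{equation}\label{eq:grad}
\nabla_{K_i}\Phi=\tfrac{2}{c_i}\,\G_iY_i,\qquad\text{and}\qquad\nabla^2_{K_iK_i}\Phi\,[\Delta]=\tfrac{2}{c_i}\,H_i\Delta Y_i\quad\text{if }\G_i=0.
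\end{equation}
If $\G_i=0$, then $\delta>0$ for $\Delta\ne0$, so $K_i$ is the unique minimizer of $\Phi$ and of $\bar J_i$ for fixed gains of the others.

\subsection{Existence and Convergence}\label{sec:conv}

\begin{theorem}[Global convergence]\label{thm:global}
Let Assumption~\ref{ass:exc} hold.
\begin{enumerate}
\item[(i)] The equilibria are exactly the critical points of $\Phi$. An equilibrium exists if and only if \eqref{eq:sde} is mean-square stabilizable by linear state feedback.
\item[(ii)] From every $K^0\in\K$, and for any order of the players in each sweep, sequential PI stays in $\K$ and converges to an equilibrium.
\item[(iii)] Let $\varepsilon>0$. Every path in $\K$ from $K^0$ on which each step changes one gain and divides the cost $\bar J_i$ of its owner by at least $1+\varepsilon$ has length at most
\[
\frac1{\log(1+\varepsilon)}\sum_{i\in\I}\log\frac{c_i(K_i^0)}{c_i^{\min}\,\bigl(1-\rho(E(K^0))\bigr)} .
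\]
\end{enumerate}
\end{theorem}

\begin{proof}
(Compactness)
On $\K$, we have $-\log\det(I-E)=\sum_{k\ge1}\tr(E^k)/k\ge0$ and $c_i\ge c_i^{\min}$.
On a sublevel set of $\Phi$, every $c_i$ is therefore bounded above and $\det(I-E)$ is bounded away from zero.
By Lemma~\ref{lem:coercive}, every sequence in this set has an accumulation point in $\prod_i\K_i$.
There, $\rho(E)\le1$ and $\det(I-E)>0$, so $\rho(E)<1$.
Hence the sublevel sets of $\Phi$ are compact.

(Statement (i))
At an equilibrium, each $K_i$ minimizes $\bar J_i$, so $\nabla\Phi=0$ by \eqref{eq:potential}.
Conversely, let $\nabla\Phi(K)=0$.
Then $\G_i=0$ for all $i$, because $Y_i\succ0$.
Consider a deviation of player $i$ with finite cost, so that $\mathbb E\|\xi_i\|^2$ is integrable.
The second moments of the other plants solve \eqref{eq:moments} for the network without plant $i$, with an integrable forcing term.
This smaller network is MSS by Lemma~\ref{lem:stab}(a), since a principal submatrix of $E$ has spectral radius below one.
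Hence $\mathbb EV_i(x(t))$ is integrable and tends to zero along a sequence of times.
Integrating \eqref{eq:ito} up to these times gives $J_i\ge V_i(x(0))$.
Thus $K$ is an equilibrium.
If \eqref{eq:sde} is stabilizable, then $\K\ne\varnothing$ by Lemma~\ref{lem:stab}(b), and $\Phi$ attains its minimum.
The converse holds by definition.

(Descent)
For the step $\Delta=-H_i^{-1}\G_i$, the right-hand side of \eqref{eq:adv} is $-\Delta^\top H_i\Delta$.
Hence $\Lyap_{K_i'}(P_i)\prec0$ and $K_i'\in\K_i$.
By Proposition~\ref{prop:potential}, $K'\in\K$ and
\[
\Phi(K)-\Phi(K')=\log\bigl(1+\langle Y_i',\Delta^\top H_i\Delta\rangle/c_i'\bigr).
\]
All profiles thus stay in the compact set $\{\Phi\le\Phi(K^0)\}$.
On this set, $c_i$, $Y_i$, $H_i$ and their inverses are bounded, and $\nabla\Phi$ is Lipschitz.
Let $K^k$ be the profile after $k$ sweeps and $d_k:=\|K^{k+1}-K^k\|$.
Then $d_k^2$ is the sum of the $\|\Delta\|^2$ over the sweep.
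Player $i$ updates at a profile within distance $d_k$ of $K^k$, at which $\nabla_{K_i}\Phi=-\frac2{c_i}H_i\Delta Y_i$.
Hence there are $\gamma_1,\gamma_2>0$ with
\begin{equation}\label{eq:descent}
\Phi(K^k)-\Phi(K^{k+1})\ge\gamma_1d_k^2,\qquad\|\nabla\Phi(K^k)\|\le\gamma_2d_k .
\end{equation}

(Statement (ii))
Let $r_k:=\Phi(K^k)-\lim_l\Phi(K^l)$.
If some $r_k=0$, the sequence is constant from $k$ on.
Otherwise we use the \L ojasiewicz inequality \cite{AMA}.
It states that near each point $\bar K$, an analytic function satisfies $|\Phi-\Phi(\bar K)|^{1-\beta}\le\gamma_3\|\nabla\Phi\|$ for some $\beta\in(0,1)$ and $\gamma_3>0$.
Finitely many such neighborhoods cover the accumulation points of $(K^k)$.
With common constants, $r_k^{1-\beta}\le\gamma_2\gamma_3d_k$ thus holds for all large $k$, and concavity gives
\[
r_k^\beta-r_{k+1}^\beta\ge\beta r_k^{\beta-1}(r_k-r_{k+1})\ge\frac{\beta\gamma_1}{\gamma_2\gamma_3}\,d_k .
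\]
Hence $\sum_kd_k<\infty$.
In both cases $K^k$ converges, and its limit is critical by \eqref{eq:descent}.

(Statement (iii))
Each step lowers $\Phi$ by at least $\log(1+\varepsilon)$.
The bound follows from $\Phi\ge\sum_i\log c_i^{\min}$ and $\det(I-E)\ge(1-\rho(E))^N$.
\end{proof}

The proof of (i) also shows that the set of equilibria does not change if only decentralized stabilizing deviations are allowed.
For the simultaneous schemes, the potential gives the following form of the derivatives in \cite[Props.~3 and~4]{CIPI}.

\begin{proposition}[Derivatives of IBR and CI-PI]\label{prop:deriv}
Let $\mathcal H$ be the Hessian of $\Phi$ at an equilibrium and $\mathcal H_{\mathrm d}$ its block-diagonal part.
Then $\mathcal T_{\mathrm{IBR}}$ and $\mathcal T_{\mathrm{CI}}$ both have the derivative $I-\mathcal H_{\mathrm d}^{-1}\mathcal H$ at this equilibrium.
\end{proposition}

\begin{proof}
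By \eqref{eq:grad}, $\mathcal H_{\mathrm d}$ is positive definite, and \eqref{eq:step} subtracts $\frac{c_i}2H_i^{-1}(\nabla_{K_i}\Phi)Y_i^{-1}$ from $K_i$.
Differentiating this expression where $\nabla\Phi=0$ gives the claim for CI-PI.
The best response is the unique stabilizing solution $K_i$ of $\nabla_{K_i}\Phi=0$, so the implicit function theorem gives the claim for IBR.
\end{proof}

\section{Equilibrium Margins in Large Networks}\label{sec:large}

This section solves the last part of Problem~\ref{prob}.
Section~\ref{sec:networks} fixes the class of networks, and Section~\ref{sec:prices} reduces the equilibrium conditions to one scalar equation per player.
Section~\ref{sec:dichotomy} compares these equations with a random walk, and Section~\ref{sec:regime} locates the regime change.

\subsection{Regular Networks}\label{sec:networks}

\begin{assumption}[Regular network]\label{ass:net}
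\leavevmode
\begin{enumerate}
\item[(a)] All plants have the same matrices $A,B,C,D,F$, and the weights $S_i$ are chosen in any way from a fixed finite set.
\item[(b)] $M_{ij}=s^2G_{ij}M$ with a noise level $s>0$, a fixed $M\succeq0$, and a symmetric nonnegative matrix $G$ with $G\one=\one$.
\item[(c)] The emission $e(K_i):=\langle Y_i,M[K_i]\rangle$ attains a minimum $e_\star>0$ on $\K_i$, at a gain $K_\star$. For none of the weights in (a) does the minimizer of $c_i$ also minimize $e$.
\end{enumerate}
\end{assumption}

By Lemma~\ref{lem:coercive}, the first part of (c) holds for every stabilizable plant if $M\succ0$.
The second part says that low cost and low emission are in conflict.

We now have $E=s^2G\diag(e(K_i))\ge s^2e_\star G$ entrywise.
By Lemma~\ref{lem:stab}, the network is stabilizable if and only if
\[
s<\smax:=e_\star^{-1/2}.
\]
For $s<\smax$, let all players use $K_\star$.
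Equal initial moments then remain equal in \eqref{eq:moments}, so the margin is positive and, like the costs $\bar J_i$, independent of $G$ and $N$.
This is the cooperative benchmark.

The matrix $G$ is the transition matrix of a random walk, whose Green function at node $i$ is
\begin{equation}\label{eq:green}
g_i(z):=\sum_{k\ge0}z^k(G^k)_{ii}=\bigl((I-zG)^{-1}\bigr)_{ii}\ge\frac1{N(1-z)},\qquad0\le z<1.
\end{equation}
The lower bound is the contribution of the eigenvector $\one$.

\begin{definition}[Recurrence and transience]\label{def:rec}
A sequence of networks with $N\to\infty$ is
\begin{itemize}
\item recurrent if $\lim_{z\uparrow1}\liminf_N\min_ig_i(z)=\infty$,
\item transient if there is $\bar g<\infty$ with $\limsup_N\max_ig_i(z)\le\bar g$ for all $z<1$,
\item uniformly transient if there is $\bar g<\infty$ with $g_i(z)\le\bar g+\frac1{N(1-z)}$ for all $N$, $i$ and $z<1$.
\end{itemize}
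\end{definition}

A sequence of vertex-transitive networks with pointwise convergent Green functions is either recurrent or transient.
Expanders, for which the second largest eigenvalue of $G$ stays below some $\nu\in(0,1)$, are uniformly transient with $\bar g=1/(1-\nu)$.
For the nearest-neighbor walk on the torus $(\mathbb Z/\ell\mathbb Z)^d$ with $N=\ell^d$,
\[
g_i(z)=\frac1N\sum_\omega\Bigl(1-\frac zd\sum_{l=1}^d\cos\omega_l\Bigr)^{-1},\qquad\omega\in\tfrac{2\pi}\ell\mathbb Z^d\cap(-\pi,\pi]^d .
\]
These Riemann sums converge to the Green function $g^{(d)}(z)$ of $\mathbb Z^d$.
By P\'olya's theorem, $g^{(d)}(1)=\infty$ exactly for $d\le2$ \cite{DS}, so these tori are recurrent.
For $\omega\ne0$, the summand is $O(\|\omega\|^{-2})$ uniformly in $z$, and this singularity is integrable for $d\ge3$.
Hence
\begin{equation}\label{eq:torus}
g_i(z)-\frac1{N(1-z)}\to g^{(d)}(z)\quad\text{uniformly in }z\in[0,1)\qquad(d\ge3),
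\end{equation}
and these tori are uniformly transient.

\subsection{Emission Prices}\label{sec:prices}

By \eqref{eq:T}, player $i$ acts as if it paid a price $\lambda_i$ for its emission,
\begin{equation}\label{eq:price}
T_i=S_i+\lambda_iM,\qquad\lambda_i:=s^2c_i(\Gamma G)_{ii}.
\end{equation}
We therefore consider the isolated plant with weight $S_i+\lambda M$, $\lambda\ge0$.
Section~\ref{sec:global} with $N=1$ and $M_{11}=0$ shows that $c_i+\lambda e$ has a unique critical point $\widehat K_i(\lambda)$.
This point is the minimizer, and the Hessian there is positive definite, so $\widehat K_i$ is smooth.

\begin{lemma}[Price curve]\label{lem:price}
The gains $\widehat K_i(\lambda)$, $\lambda\ge0$, lie in a compact subset of $\K_i$.
The function $\theta=1/e(\widehat K_i(\lambda))$ has a positive derivative and tends to $\smax^2$ as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
Comparison with $K_\star$ gives $c_i+\lambda(e-e_\star)\le c_i(K_\star)$ at $\widehat K_i(\lambda)$.
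This implies $e\to e_\star$ and, by Lemma~\ref{lem:coercive}, compactness.
Differentiating $\nabla c_i+\lambda\nabla e=0$ gives $de/d\lambda=-\langle\nabla e,(\nabla^2c_i+\lambda\nabla^2e)^{-1}\nabla e\rangle\le0$.
If this vanishes for some $\lambda$, then $\nabla e=\nabla c_i=0$ there.
The same gain is then critical for all prices, so $\widehat K_i$ is constant and $e(\widehat K_i(0))=e_\star$.
This contradicts Assumption~\ref{ass:net}(c).
\end{proof}

We can thus parametrize the price curve smoothly by $\theta\in[\theta_i^0,\smax^2)$, where $\theta_i^0$ belongs to $\lambda=0$.
Along the curve, define
\[
\phi_i(\theta):=1+\frac{\lambda e}{c_i},\qquad h_i(\theta):=\frac{\phi_i(\theta)}\theta .
\]
Both functions are continuous, and $\phi_i(\theta_i^0)=1$.
Since $\phi_i\ge\lambda e_\star/c_i(K_\star)$, both tend to infinity as $\theta\to\smax^2$.
Only finitely many different curves occur.

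For gains $K_i\in\K_i$, let $\theta_i:=1/e(K_i)$, $\Theta:=\diag(\theta_i)$ and
\[
L:=\Theta-s^2G=(I-E)\Theta .
\]
Since $E$ is similar to the symmetric nonnegative matrix $s^2\Theta^{-1/2}G\Theta^{-1/2}$, Lemma~\ref{lem:stab}(a) shows that $K\in\K$ if and only if $L\succ0$.
In this case $\Gamma=\Theta L^{-1}$, and the vector $w:=L^{-1}\one$ is positive.

\begin{lemma}[Scalar equilibrium conditions]\label{lem:scalar}
A profile $K\in\K$ is an equilibrium if and only if every $K_i$ lies on its price curve and
\begin{equation}\label{eq:scalar}
\Gamma_{ii}=\phi_i(\theta_i),\quad\text{or equivalently}\quad(L^{-1})_{ii}=h_i(\theta_i),\qquad i\in\I.
\end{equation}
At equilibria, $\bar J_i\asymp w_i$.
Moreover, there are $\alpha_0,\gamma>0$, independent of $G$, $N$ and the equilibrium, such that $\mu:=\lambda_{\min}(L)$ satisfies
\begin{equation}\label{eq:margin}
\kappa\ge\min\{\alpha_0,\mu/\gamma\},\qquad\text{and}\qquad\kappa\le\gamma\mu\quad\text{if }\gamma\mu\le\alpha_0 .
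\end{equation}
\end{lemma}

\begin{proof}
(Conditions and costs)
By \eqref{eq:T} and \eqref{eq:price}, $\G_i=0$ means $K_i=\widehat K_i(\lambda_i)$.
The identity $\Gamma=I+\Gamma E$ gives $\Gamma_{ii}=1+\lambda_ie(K_i)/c_i$.
For a gain $K_i=\widehat K_i(\lambda)$, condition \eqref{eq:scalar} thus says $\lambda=\lambda_i$, which proves the equivalence.
By \eqref{eq:Jbar}, $\bar J_i=c_i\theta_iw_i$, and $c_i\theta_i\asymp1$ by Lemma~\ref{lem:price}.

(Margin)
Replacing $A$ by $A+\frac\alpha2I$ multiplies all second moments by $\exp(\alpha t)$.
The shifted network is thus MSS if and only if $\kappa>\alpha$.
By Lemma~\ref{lem:price}, there is $\alpha_0>0$ such that, for $0\le\alpha\le\alpha_0$, the shifted single plant is MSS for all gains in a compact set that contains the price curves.
Its emission is
\[
e_\alpha(K_i)=\int_0^\infty\exp(\alpha t)\,\bigl\langle M[K_i],\exp(t\Lyap_{K_i}^*)(\Sigma)\bigr\rangle\,dt .
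\]
This function is smooth and has a positive derivative in $\alpha$.
By compactness, $\alpha/\gamma\le\theta_i-1/e_\alpha(K_i)\le\gamma\alpha$ for some $\gamma>0$.
The smallest eigenvalue of the shifted matrix $L$ therefore lies in $[\mu-\gamma\alpha,\mu-\alpha/\gamma]$, which gives \eqref{eq:margin}.
\end{proof}

\subsection{Recurrent and Transient Networks}\label{sec:dichotomy}

We do not assume that equilibria are unique or symmetric, so the diagonal of $L$ is unknown.
It suffices, however, to examine the two players with the largest and the smallest $w_i$.

\begin{lemma}[Comparison with the random walk]\label{lem:compare}
Let $L\succ0$, let $w_a=\max_iw_i$ and $w_b=\min_iw_i$, and set $\hat\theta_i:=s^2+1/w_i$ and $z_i:=s^2/\hat\theta_i$.
Then $1/w_a\le\mu\le1/w_b$, and
\[
\theta_a\le\hat\theta_a,\quad g_a(z_a)\le\hat\theta_a(L^{-1})_{aa},\qquad\qquad
\theta_b\ge\hat\theta_b,\quad g_b(z_b)\ge\hat\theta_b(L^{-1})_{bb}.
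\]
\end{lemma}

\begin{proof}
Row $i$ of $Lw=\one$ reads $\theta_iw_i=1+s^2\sum_jG_{ij}w_j$.
For $i=a$ and $i=b$, this gives the bounds on $\theta_a$ and $\theta_b$.
With $\Lambda:=\diag(w_i)$ and $f\in\mathbb R^N$, the same equation and the symmetry of $G$ give
\begin{equation}\label{eq:ground}
f^\top\Lambda L\Lambda f=\frac{s^2}2\sum_{i,j}G_{ij}w_iw_j(f_i-f_j)^2+\sum_iw_if_i^2 .
\end{equation}
The last sum is at least $\|\Lambda f\|^2/w_a$, so $\mu\ge1/w_a$.
The choice $f=\one$ gives $\mu\le1/w_b$.
The right-hand side of \eqref{eq:ground} is nondecreasing in each $w_i$.
Replacing all $w_i$ by $w_b$ or by $w_a$ therefore yields
\[
w_b^2\,\hat\theta_b\,(I-z_bG)\preceq\Lambda L\Lambda\preceq w_a^2\,\hat\theta_a\,(I-z_aG).
\]
We invert both inequalities and read off the entry $(b,b)$ of the first and the entry $(a,a)$ of the second.
The factors $w_b^{-2}$ and $w_a^{-2}$ cancel, which leaves the bounds on $g_b$ and $g_a$.
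\end{proof}

\begin{theorem}[Margin dichotomy]\label{thm:polya}
Let Assumptions~\ref{ass:exc} and~\ref{ass:net} hold along a sequence of networks with $N\to\infty$, with the plant, $M$ and the set of weights fixed.
The following statements hold uniformly over all equilibria and all players.
The constants may depend on $s$.
\begin{enumerate}
\item[(i)] If the sequence is recurrent, then $\kappa\gtrsim1$ and $\bar J_i\lesssim1$ for every $s\in(0,\smax)$.
\item[(ii)] If it is transient, there is $s_1<\smax$ such that $\kappa\to0$ and $\bar J_i\to\infty$ for every $s\in(s_1,\smax)$.
\item[(iii)] If it is uniformly transient, $s_1$ can be chosen such that, for every $s\in(s_1,\smax)$ and large $N$,
\[
\kappa\asymp1/N,\qquad\bar J_i\asymp N .
\]
\end{enumerate}
In particular, (i) holds on tori of dimension $d\le2$, and (iii) on tori of dimension $d\ge3$ and on expanders.
\end{theorem}

\begin{proof}
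By Lemmas~\ref{lem:scalar} and~\ref{lem:compare}, it suffices to show $w_a\lesssim1$ in (i), $w_b\to\infty$ in (ii), and $N\lesssim w_b\le w_a\lesssim N$ in (iii).
We use throughout that $1/(1-z_i)=1+s^2w_i$ and that $g_i$ is nondecreasing.

(Upper bounds)
Fix $s<\smax$ and $\tau\in(s^2,\smax^2)$.
There is $\beta<\infty$ with $\tau h_i(\theta)\le\beta$ for all $i$ and all $\theta\le\tau$ in the domain of $h_i$.
If $\hat\theta_a>\tau$, then $w_a<1/(\tau-s^2)$.
Otherwise $\theta_a\le\hat\theta_a\le\tau$, and Lemma~\ref{lem:compare} and \eqref{eq:scalar} give
\begin{equation}\label{eq:upper}
g_a(z_a)\le\hat\theta_ah_a(\theta_a)\le\beta .
\end{equation}
By \eqref{eq:green}, this implies $1+s^2w_a\le\beta N$.
Hence $w_a\lesssim N$ on every network.
If the sequence is recurrent, there is $z_0<1$ with $\min_ig_i(z_0)>\beta$ for all large $N$.
Then \eqref{eq:upper} forces $z_a<z_0$, so $w_a\lesssim1$.
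This proves (i).

(Lower bounds)
Let $\bar g$ be the constant in the relevant part of Definition~\ref{def:rec}.
Since $h_i(\theta)\to\infty$ as $\theta\to\smax^2$, there is $s_1<\smax$ with $s_1^2h_i(\theta)\ge\bar g+1$ for all $i$ and all $\theta\ge s_1^2$ in the domain of $h_i$.
Let $s\in(s_1,\smax)$.
Then $\theta_b\ge\hat\theta_b>s_1^2$, and Lemma~\ref{lem:compare} and \eqref{eq:scalar} give
\begin{equation}\label{eq:lower}
g_b(z_b)\ge\hat\theta_bh_b(\theta_b)\ge\bar g+1 .
\end{equation}
If the sequence is transient, \eqref{eq:lower} forces $z_b>z_0$ for each fixed $z_0<1$ and all large $N$.
Hence $w_b\to\infty$, which proves (ii).
If it is uniformly transient, \eqref{eq:lower} gives $1+s^2w_b\ge N$, which proves (iii).
\end{proof}

\begin{remark}[Returning noise]\label{rem:return}
By \eqref{eq:scalar}, a player lowers its emission only in response to $\Gamma_{ii}-1$, the amount of its own noise that comes back to it.
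On a recurrent network, this amount grows without bound as the margin shrinks, so the players back off in time.
On a uniformly transient network, the amount that returns through short loops is bounded by $\bar g$.
When stability requires more restraint than this induces, the rest must come from the term $1/(N(1-z))$ in \eqref{eq:green}, which matters only at margins of order $1/N$.
Each player then pays of order $N$ times its cost in the cooperative benchmark.
By Theorem~\ref{thm:global}, sequential PI reaches such an equilibrium even if it starts at the benchmark.
\end{remark}

\begin{corollary}[Rates of IBR and CI-PI]\label{cor:rates}
In the setting of Theorem~\ref{thm:polya}(iii), the derivatives of $\mathcal T_{\mathrm{IBR}}$ and $\mathcal T_{\mathrm{CI}}$ at every equilibrium have spectral radius $\gtrsim N$ for large $N$.
Every equilibrium is then an unstable fixed point of both schemes.
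\end{corollary}

\begin{proof}
We use only that $w_i\asymp N$.
Fix $\tau\in(s^2,\smax^2)$, and let $\chi$ be the indicator vector of $\I_\tau:=\{i:\theta_i\le\tau\}$.
Summing the rows of $Lw=\one$ gives $\sum_i(\theta_i-s^2)w_i=N$.
Since $\theta_i\ge\tau(1-\chi_i)$, we obtain $\tau\chi^\top w\ge(\tau-s^2)\one^\top w-N\gtrsim N^2$.
Two applications of the Cauchy--Schwarz inequality give
\[
\chi^\top L^{-1}\chi\ge\frac{(\chi^\top w)^2}{\one^\top w}\gtrsim N^2,\qquad
\sum_{i,j\in\I_\tau}(L^{-1})_{ij}^2\ge\frac{(\chi^\top L^{-1}\chi)^2}{N^2}\gtrsim N^2 .
\]
Move the gains along their price curves so that $\theta_i$ increases at speed $\chi_i$, and let $\Delta$ be the velocity of the profile.
Along this path, $\Phi=\sum_i\log(c_i\theta_i)-\log\det L$.
Since $\nabla\Phi=0$ at the equilibrium,
\[
\langle\Delta,\mathcal H\Delta\rangle=\sum_{i\in\I_\tau}\frac{d^2}{d\theta_i^2}\log(c_i\theta_i)+\sum_{i,j\in\I_\tau}(L^{-1})_{ij}^2 .
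\]
For $\theta_i\le\tau$, the prices, the matrices $H_i$ and the derivatives of the price curves are bounded.
The first sum and $\langle\Delta,\mathcal H_{\mathrm d}\Delta\rangle$ are therefore $O(N)$.
Hence the largest eigenvalue of $\mathcal H_{\mathrm d}^{-1}\mathcal H$ is $\gtrsim N$, and Proposition~\ref{prop:deriv} gives the claim.
\end{proof}

Corollary~\ref{cor:rates} does not contradict the rate bound $O(\kappa)$ of \cite[Thm.~1]{CIPI}, which concerns one Brownian motion and a fixed dimension.
It shows that a small margin caused by many players has the opposite effect, since the rate is then $\gtrsim1/\kappa$.

\subsection{Regime Change}\label{sec:regime}

For equal weights and increasing $\phi$, the two regimes on a torus are separated by a single noise level.

\begin{corollary}[Critical noise level]\label{cor:threshold}
Let Assumptions~\ref{ass:exc} and~\ref{ass:net} hold, let all $S_i$ be equal, and let $\phi:=\phi_i$ be strictly increasing.
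Then the equilibrium is unique for every $s\in(0,\smax)$.
On tori of dimension $d\ge3$, define $s_{\mathrm c}<\smax$ by
\[
\phi(s_{\mathrm c}^2)=g^{(d)}(1).
\]
For $s<s_{\mathrm c}$, the bounds of Theorem~\ref{thm:polya}(i) hold.
For $s_{\mathrm c}<s<\smax$, those of Theorem~\ref{thm:polya}(iii) and Corollary~\ref{cor:rates} hold, and
\begin{equation}\label{eq:limit}
\frac{w_i}N\to\frac{\phi(s^2)-g^{(d)}(1)}{s^2}.
\end{equation}
\end{corollary}

\begin{proof}
(Uniqueness)
In the variables $y_i:=-\log\theta_i$, the function $-\log\det(I-E)=\sum_k\tr(E^k)/k$ is a nonnegative combination of exponentials of linear forms.
It is therefore convex, and its partial derivatives are $\Gamma_{ii}-1$.
For two equilibria, monotonicity of the gradient and \eqref{eq:scalar} give
\[
\sum_i\bigl(\phi(\theta_i)-\phi(\theta_i')\bigr)\bigl(\log\theta_i-\log\theta_i'\bigr)\le0 .
\]
Hence $\theta_i=\theta_i'$ for all $i$, and the gains agree.

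(Threshold)
On a torus, uniqueness and translation invariance give a common value $\theta_i=\theta>s^2$.
Then $w_i=1/(\theta-s^2)$, and \eqref{eq:scalar} and \eqref{eq:torus} give
\[
\phi(\theta)=g_i(s^2/\theta)=g^{(d)}(s^2/\theta)+\frac{1+s^2w_i}N+o(1).
\]
Consider a subsequence along which $\theta$ converges.
If the limit exceeds $s^2$, then $w_i$ is bounded and eventually $\phi(\theta)<g^{(d)}(1)$, so $s<s_{\mathrm c}$.
If the limit equals $s^2$, then \eqref{eq:limit} holds along the subsequence, so $s\ge s_{\mathrm c}$.
Thus $w_i\lesssim1$ for $s<s_{\mathrm c}$, and \eqref{eq:limit} holds with a positive limit for $s>s_{\mathrm c}$.
The stated bounds follow from these orders of $w_i$ as before.
\end{proof}

\section{Example}\label{sec:example}

This section evaluates the results in closed form and shows that the collapse can start far below $\smax$.
Consider unstable scalar plants whose inputs interfere,
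\[
dx_i=(x_i+u_i)\,dt+s\sum_j\sqrt{G_{ij}}\,u_j\,dW_{ij},\qquad J_i=\mathbb E\int_0^\infty(qx_i^2+u_i^2)\,dt,\quad q>0 .
\]
For a gain $k>1$, we have $Y=1/(2k-2)$, $c=(q+k^2)Y$ and $e=k^2Y$.
The emission is minimal at $k=2$, so $\smax^2=1/2$.
The price curve solves $(1+\lambda)k(k-2)=q$, which gives
\[
\theta=\frac{2(k-1)}{k^2},\qquad\phi=\frac{2q(k-1)}{(k-2)(q+k^2)},\qquad2<k\le1+\sqrt{1+q}.
\]
Both expressions decrease in $k$, so $\phi$ increases in $\theta$ and Corollary~\ref{cor:threshold} applies.
For a common gain $k$, the margin is $\kappa=2(k-1)-s^2k^2=k^2/w_i$, and $\bar J_i=(q+k^2)/\kappa$.

On the cubic lattice, $g^{(3)}(1)\approx1.5164$ \cite{Watson}.
For $q=100$, this gives the critical gain $k\approx7.48$ and $s_{\mathrm c}\approx0.68\,\smax$.
As $q\to\infty$, $\phi$ tends to $2(k-1)/(k-2)>2$ for fixed $k$.
The critical gain then tends to infinity, and $s_{\mathrm c}/\smax\to0$.
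The collapse can therefore occupy almost the whole stabilizable range.

Table~\ref{tab:example} compares two networks with the same plants, costs and stabilizability limit.
The entries for the ring solve $\phi(\theta)=g^{(1)}(s^2/\theta)$ with $g^{(1)}(z)=(1-z^2)^{-1/2}$.
Those for the cubic torus follow from \eqref{eq:limit} with $\phi(s^2)=32/15$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Profile & Gain $k$ & Margin $\kappa$ & Cost $\bar J_i$\\
\hline
Cooperative benchmark, any network & $2$ & $0.72$ & $144$\\
Equilibrium on the ring & $4.38$ & $0.62$ & $191$\\
Equilibrium on the cubic torus & $5$ & $13.0/N$ & $9.64\,N$\\
\hline
\end{tabular}
\caption{Rounded leading terms as $N\to\infty$ for $q=100$ and $s=0.8\,\smax$.}
\label{tab:example}
\end{table}

\section{Conclusion}

This paper analyzed decentralized equilibria of LQ games whose players interact only through the power of their noise.
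Under an excitation condition, the logarithmic costs of these games have a potential.
Stabilizability therefore suffices for an equilibrium, and sequential PI finds one from every stabilizing decentralized profile, however strong the coupling is.
On regular networks of identical plants, the quality of the equilibria depends on whether a player's noise returns to it.
Recurrent networks keep a positive margin as they grow.
Transient networks lose it on an interval of noise levels, which can be almost the whole stabilizable range.
Coupling through the drift, interference whose shape depends on the sender, and equilibria that feed back other plants' states remain open.

\end{document}
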